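# A Short Proof of Two Local Regularity Theorems for Quasi-continuum-like Reduced Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolating most variables of an equality-constrained minimization problem from a few representative ones produces either a reduced system of equations or a reduced minimization problem. Anitescu, Negrut, Zapol, and El-Azab showed that both are well posed near a regular solution when the data are $C^3$ and the interpolation is sufficiently accurate and compatible with the constraints. Their result for the equations also requires separable constraints and a condition on the Hessian. Their result for the minimization problem requires a reduced constraint Jacobian of full rank.

This note derives both theorems from two elementary lemmas by keeping the eliminated constraints in the Lagrangian. The constants are explicit, and a linearity hypothesis of the first theorem is removed. Two examples show that, with coupled constraints, the first theorem fails and the constants of the second must also depend on the reduced constraint Jacobian.

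## 1. Introduction

This note concerns the reduced problems that arise when an energy minimization is coarsened by a quasi-continuum-like method [11, 7]. The state is split into representative variables $x_1$ and remaining variables $x_2$, and the latter are replaced by an interpolant $Tx_1$. Making this substitution in the optimality conditions gives a nonlinear system (RE). Making it in the minimization problem gives a smaller minimization problem (RO). In both cases the constraints $g_2(x_2)=0$ are discarded, because the interpolation enforces them.

One-dimensional quasi-continuum models have been analyzed by Lin [8], Ortner and Süli [10], Dobson and Luskin [3], and Ortner [9], among others. The general constrained setting is that of Anitescu, Negrut, Zapol, and El-Azab [1], whose Theorems 1 and 2 are the subject here. We know of no other proof of these theorems. The proof in [1] drops $g_2$ from the Lagrangian and must then account for its curvature. It convexifies the Hessian with a penalty term (Lemma 1 there), derives transfer identities using arcs and Farkas' lemma (Lemma 2), and removes the penalty in two separate perturbation arguments (Lemma 3). Kantorovich's theorem is then applied once for each reduced problem.

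The proof below keeps $g_2$ in the Lagrangian, since neither reduced problem can see the extra term. The term does not involve $x_1$, so it is absent from (RE), and it vanishes on the feasible set of (RO). The relevant Hessian is then just a restriction of the full one, and both reduced problems become instances of one system, which is solved by contraction. No penalty term, Farkas lemma, or Kantorovich theorem is needed. The transfer of multipliers plays no part in existence or uniqueness. The argument also shows that $g_2$ need not be linear, as is assumed in [1, Theorem 1].

The individual tools are known. The use of arcs, the matrix $S$, and the comparison of the two reductions through the H-T assumption come from [1]. Replacing an objective by a Lagrangian on the feasible set is a classical device [5], as is the persistence of second-order sufficiency under perturbation [4]. The linear estimate in Lemma 2 is Brezzi's splitting argument [2]. The contraction is the usual proof of the inverse function theorem; see [10] and [9, Lemma 1] for such arguments in quasi-continuum analysis.

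Section 2 states the problems, and Section 3 contains the theorems and their proofs. Section 4 gives two examples concerning the hypotheses.

**Notation.** Vector norms are Euclidean, and matrices and higher derivatives carry the induced norms. A semicolon stacks blocks vertically. The symbol $\nabla$ gives the column gradient of a scalar function and the Jacobian of a vector function. For a matrix $N$, put $\sigma_m(N)=\min_{\|y\|=1}\|N^\top y\|$. This number is 1-Lipschitz in $N$ and does not decrease when rows are deleted. It is positive exactly when $N$ has full row rank, and then

$$\operatorname{dist}(w,\ker N)\le \|Nw\|/\sigma_m(N). \tag{1}$$

Absent constraint blocks are omitted from all formulas. If $N$ has no rows, any positive number may serve as $\sigma_m(N)$.

## 2. Formulation of the Full and Reduced Problems

For $x=(x_1;x_2)\in\mathbb R^m\times\mathbb R^{n-m}$, the full problem is

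$$\text{(O)}\qquad \min f(x)\quad\text{s.t.}\quad g(x):=\big(g_1(x_1);\,g_2(x_2);\,g_3(x_1,x_2)\big)=0 .$$

Its Lagrangian is $L(x,\lambda)=f(x)+\langle g(x),\lambda\rangle$, where $\lambda=(\lambda_1;\lambda_2;\lambda_3)$. Fix a solution $(x^*,\lambda^*)$, so that $g(x^*)=0$ and $\nabla_xL(x^*,\lambda^*)=0$. Write $G=\nabla g(x^*)$ and $H=\nabla^2_{xx}L(x^*,\lambda^*)$, and let $H_{ij}$ be the blocks of $H$.

**Regularity Assumption.**

1. Constraint qualification (CQC): $\sigma_g:=\sigma_m(G)>0$.
2. Second-order sufficient condition (SOSC): $z^\top Hz\ge\sigma_L\|z\|^2$ for all $z\in\ker G$, where $\sigma_L>0$.

For another problem, point, and multiplier, CQC and SOSC mean the corresponding rank and curvature conditions.

The functions $f$ and $g$ are $C^3$ near the set where $\|x_1-x_1^*\|\le\epsilon_b$ and $\|x_2-x_2^*\|\le\epsilon_b$. On that set, $\Gamma$ bounds their derivatives of orders zero to three. As in [1], the radius $\epsilon_b>0$ is fixed throughout, and the dependence of constants on it is not listed.

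Let $T$ be the interpolation matrix. Writing $u$ for a value of $x_1$, and $u^*=x_1^*$, define

$$Eu=(u;Tu),\qquad c(u)=\big(g_1(u);\,g_3(Eu)\big).$$

**Interpolation Assumption.** $\|x_2^*-Tx_1^*\|\le\epsilon_0$; equivalently, $\|Eu^*-x^*\|\le\epsilon_0$.

**Compatibility Assumption.** For every $u$, $g_1(u)=0$ implies $g_2(Tu)=0$.

The "optimize and interpolate" reduction is the system

$$\text{(RE)}\qquad \nabla_{x_1}f(Eu)+\nabla g_1(u)^\top\lambda_1+\nabla_{x_1}g_3(Eu)^\top\lambda_3=0,\qquad c(u)=0,$$

in which the partial derivatives are taken before substituting $Eu$. The "interpolate and optimize" reduction is

$$\text{(RO)}\qquad \min f(Eu)\quad\text{s.t.}\quad c(u)=0 .$$

## 3. Regularity of the Reduced Problems

Besides the mean value inequality and the contraction principle, the proofs use two textbook facts about $C^2$ functions at a point $u$ with $h(u)=0$; see, for example, [5, 6].

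- **(A)** If $\nabla h(u)$ has full row rank and $\nabla h(u)v=0$, the implicit function theorem gives a $C^2$ arc $\gamma$ in $\{h=0\}$ with $\gamma(0)=u$ and $\gamma'(0)=v$.
- **(B)** If $u$ locally minimizes $\phi$ on $\{h=0\}$ and $\nabla h(u)$ has full row rank, then $\phi+\langle h,\mu\rangle$ is stationary at $u$ for some $\mu$. Conversely, if this function is stationary at $u$ and its Hessian there is positive definite on $\ker\nabla h(u)$, then $u$ is a strict local minimizer of $\phi$ on $\{h=0\}$.

The theorems of [1] are phrased in terms of the radius

$$r_*=\frac{1-\sqrt{1-2\theta_1\theta_2\epsilon_0}}{\theta_1}.$$

Since $t/2\le1-\sqrt{1-t}\le1$ on $[0,1]$, one has $\theta_2\epsilon_0\le r_*\le1/\theta_1$. We prove existence within distance $\theta_2\epsilon_0$ and uniqueness within distance $1/\theta_1$. Both therefore hold within distance $r_*$.

### 3.1. Optimize and Interpolate: the System (RE)

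The first theorem needs a relation between the Hessian and the interpolation.

**H-T Assumption.** $\|H_{21}+H_{22}T\|\le\epsilon_0$.

**Theorem 1.** *Let $g_3$ be absent, and let the regularity, compatibility, interpolation, and H-T assumptions hold. There are positive $\theta_0,\theta_1,\theta_2$, depending only on $\Gamma,\|T\|,\sigma_g,\sigma_L$, with the following properties.*

*(i) If $\epsilon_0\le1/\theta_0$, the Jacobian of (RE) at $(x_1^*,\lambda_1^*)$ is nonsingular.*

*(ii) If also $\epsilon_0\le1/(2\theta_1\theta_2)$, then (RE) has exactly one solution $(u,\lambda_1)$ with $\|u-x_1^*\|\le1/\theta_1$. This solution lies within $\theta_2\epsilon_0$ of $(x_1^*,\lambda_1^*)$. In particular, there is exactly one solution within $r_*$ of that point.*

The two lemmas that follow serve both theorems. They allow $g_3$ to be present and use only the assumptions of Section 2. Put

$$\ell(x)=L(x,\lambda^*),\qquad \phi(u)=\ell(Eu).$$

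From $G^\top\lambda^*=-\nabla f(x^*)$ one gets $\|\lambda^*\|\le\Gamma/\sigma_g$. Hence, for $\|x-x^*\|\le\epsilon_b$, the first three derivatives of $\ell$ are bounded by $\Lambda=\Gamma(1+\Gamma/\sigma_g)$. Set

$$\kappa=\Lambda+\frac{2(\Lambda+\sigma_L)\Gamma}{\sigma_g},\qquad \delta=\min\Big\{\epsilon_b,\frac{\sigma_L}{2\kappa}\Big\},\qquad \tau=\|E\|=\sqrt{1+\|T\|^2},\qquad M=\tau^3\Lambda .$$

The first lemma holds because $E$ sends tangent directions of the reduced constraints to tangent directions of the full constraints.

**Lemma 1.** *If $g_1(u)=0$ and $\|Eu-x^*\|\le\delta$, then*

$$v^\top\nabla^2\phi(u)\,v\ge\tfrac12\sigma_L\|v\|^2\qquad\text{for all }v\in\ker\nabla c(u).$$

*Proof.* Scale $v\ne0$ so that $w=Ev$ has norm one; then $\|v\|\le1$. Since $\|\nabla g(Eu)-G\|\le\Gamma\delta<\sigma_g$, the matrix $\nabla g(Eu)$ has full row rank, and so does $\nabla g_1(u)$. By (A), $v$ is the velocity at $u$ of an arc $\gamma$ in $\{g_1=0\}$. Compatibility gives $g_2(T\gamma(t))=0$, so $\nabla g_2(Tu)Tv=0$. Together with $\nabla c(u)v=0$, this says that $\nabla g(Eu)w=0$.

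Thus $\|Gw\|\le\Gamma\delta$. By (1), the orthogonal projection $z$ of $w$ on $\ker G$ satisfies $\|w-z\|\le\Gamma\delta/\sigma_g$. The quadratic form of $H-\sigma_LI$ is nonnegative at $z$ and is $2(\Lambda+\sigma_L)$-Lipschitz on the unit ball. Therefore

$$v^\top\nabla^2\phi(u)v=w^\top\nabla^2\ell(Eu)w\ \ge\ w^\top Hw-\Lambda\delta\ \ge\ \sigma_L-\kappa\delta\ \ge\ \tfrac12\sigma_L. \qquad\square$$

The second lemma solves the system

$$F(u,\mu):=\big(p(u)+\nabla c(u)^\top\mu;\ c(u)\big)=0,\qquad p(u)=W^\top\nabla\ell(Eu), \tag{2}$$

where $W=(I;0)$ for (RE) and $W=E$ for (RO). The Jacobian of $F$ at $y^*=(u^*;0)$ is

$$K=\begin{bmatrix}A&B^\top\\ B&0\end{bmatrix},\qquad A=W^\top\nabla^2\ell(Eu^*)E,\qquad B=\nabla c(u^*).$$

**Lemma 2.** *Suppose that $\epsilon_0\le\delta/2$, that $\sigma_m(B)\ge s>0$, and that $z^\top Az\ge\frac14\sigma_L\|z\|^2$ on $\ker B$. Define*

$$\beta=\Big(1+\frac Ms\Big)^2\Big(\frac2s+\frac4{\sigma_L}\Big),\qquad \theta_1=\max\Big\{\frac{2\tau}\delta,\,8\beta M\Big\},\qquad \theta_2=4\beta M. \tag{3}$$

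*Then $K$ is nonsingular. If also $2\theta_1\theta_2\epsilon_0\le1$, then (2) has exactly one solution $(u;\mu)$ with $\|u-u^*\|\le1/\theta_1$, and this solution lies within $\theta_2\epsilon_0$ of $y^*$.*

*Proof.* Let $K(v;\mu)=(a;b)$ and $t=\|(a;b)\|$. Split $v=z+w$ with $z\in\ker B$ and $w\perp\ker B$. Then $Bw=b$, $z^\top Az=z^\top(a-Aw)$, and $B^\top\mu=a-Av$. Since $\|A\|\le M$, these three identities give

$$s\|w\|\le t,\qquad \tfrac14\sigma_L\|z\|\le t+M\|w\|,\qquad s\|\mu\|\le t+M\|v\|.$$

Successive substitution yields $\|v\|+\|\mu\|\le\beta t$. So $K$ is nonsingular, and $\|K^{-1}\|\le\beta$.

Let $r=1/\theta_1$. On the ball $\|u-u^*\|\le r$ one has

$$\|Eu-x^*\|\le\tau r+\epsilon_0\le\delta, \tag{4}$$

so $\nabla p$ and $\nabla c$ are $M$-Lipschitz there. Take $y=(u;\mu)$ and $y'=(u';\mu')$ with $u,u'$ in this ball, $\|\mu'\|\le r$, and $\mu$ arbitrary. The two blocks of $F(y)-F(y')-K(y-y')$ are

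$$\big[p(u)-p(u')-A(u-u')\big]+\big[\nabla c(u)-B\big]^\top(\mu-\mu')+\big[\nabla c(u)-\nabla c(u')\big]^\top\mu'$$

and $\big[c(u)-c(u')-B(u-u')\big]$. Each of these four terms has norm at most $Mr\|y-y'\|$. Hence $\Phi(y)=y-K^{-1}F(y)$ satisfies

$$\|\Phi(y)-\Phi(y')\|\le4\beta Mr\|y-y'\|\le\tfrac12\|y-y'\|. \tag{5}$$

Because $\nabla\ell$ and $g$ vanish at $x^*$, one has $\|F(y^*)\|\le(\tau\Lambda+\Gamma)\epsilon_0\le2M\epsilon_0$, and so $\|\Phi(y^*)-y^*\|\le\frac12\theta_2\epsilon_0$. Thus $\Phi$ is a contraction of the closed ball of radius $\theta_2\epsilon_0\le r$ about $y^*$ into itself. Its fixed point $y'$ solves (2). Any solution $y$ with $\|u-u^*\|\le r$ is also fixed by $\Phi$, and (5) forces $y=y'$. $\square$

**Proof of Theorem 1.** Take $W=(I;0)$ and $\mu=\lambda_1-\lambda_1^*$. Since $g_2$ does not involve $x_1$, system (2) is exactly (RE), and $K$ is its Jacobian at $(x_1^*,\lambda_1^*)$. Here $B=\nabla g_1(x_1^*)$, so one may take $s=\sigma_g$.

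Let $\theta_0=\max\{2/\delta,\ 4\tau(1+\tau\Lambda)/\sigma_L\}$ and $\epsilon_0\le1/\theta_0$. Since $E-W=(0;T)$,

$$\nabla^2\phi(u^*)-A=T^\top(H_{21}+H_{22}T)+(E-W)^\top\big(\nabla^2\ell(Eu^*)-H\big)E .$$

The right side has norm at most $\tau\epsilon_0+\tau^2\Lambda\epsilon_0\le\sigma_L/4$. Lemma 1 at $u^*$ therefore gives $z^\top Az\ge\frac14\sigma_L\|z\|^2$ on $\ker B$. Both assertions now follow from Lemma 2. $\square$

Theorem 1 of [1] is recovered by taking $g_2$ linear.

### 3.2. Interpolate and Optimize: the Problem (RO)

For (RO), coupled constraints are allowed and the H-T assumption is not needed.

**Rank Assumption.** The matrix $J_{RO}=\nabla c(x_1^*)$ satisfies $\sigma_m(J_{RO})\ge s>0$.

When $g_3$ is absent, this holds automatically with $s=\sigma_g$. To state the theorem, put

$$N=\nabla g_1(x_1^*),\qquad S=\nabla g_2(Tx_1^*)\,TN^\top(NN^\top)^{-1}.$$

**Theorem 2.** *Let the regularity, compatibility, interpolation, and rank assumptions hold. Let $\theta_0=2/\delta$, which depends only on $\Gamma,\sigma_g,\sigma_L$. Let $\theta_1,\theta_2$ be given by (3), so that they depend in addition only on $\|T\|$ and $s$.*

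*(i) If $\epsilon_0\le1/\theta_0$, then (RO) satisfies the CQC and the SOSC, the latter with constant $\sigma_L/2$, at $x_1^*$ with multiplier $(\lambda_1^*+S^\top\lambda_2^*;\ \lambda_3^*)$.*

*(ii) If also $\epsilon_0\le1/(2\theta_1\theta_2)$, then (RO) has exactly one local minimizer within $1/\theta_1$ of $x_1^*$. It is strict and lies within $\theta_2\epsilon_0$ of $x_1^*$. In particular, there is exactly one local minimizer within $r_*$ of $x_1^*$.*

*Proof.* (i) The CQC is the rank assumption. With the stated multiplier, the Lagrangian of (RO) is $\phi-\psi$, where

$$\psi(u)=\langle g_2(Tu)-Sg_1(u),\lambda_2^*\rangle .$$

By compatibility, $\psi$ vanishes on $\{g_1=0\}$. Differentiating once along the arcs of (A) shows that $\nabla\psi(u^*)\perp\ker N$. The definition of $S$ gives $N\nabla\psi(u^*)=0$, so $\nabla\psi(u^*)=0$. Differentiating twice along the same arcs now gives $v^\top\nabla^2\psi(u^*)v=0$ for $v\in\ker N$. Since $\ker J_{RO}\subseteq\ker N$, the SOSC follows from Lemma 1 at $u^*$.

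(ii) If $c(u)=0$, then $g(Eu)=0$, and hence $\phi(u)=f(Eu)$. So (RO) is the problem of minimizing $\phi$ on $\{c=0\}$, whose first-order conditions are (2) with $W=E$. Here $A=\nabla^2\phi(u^*)$, so Lemma 1 shows that Lemma 2 applies. Let $(\hat u;\hat\mu)$ be the solution it provides, and let $r=1/\theta_1$. By (3),

$$Mr\le\frac1{8\beta}\le\min\Big\{\frac{s}{16},\frac{\sigma_L}{32}\Big\}.$$

By (4), Lemma 1 applies at $\hat u$. The Hessian of $\langle c,\hat\mu\rangle$ there has norm at most $M\|\hat\mu\|\le Mr<\sigma_L/2$. Thus the Hessian of $\phi+\langle c,\hat\mu\rangle$ at $\hat u$ is positive definite on $\ker\nabla c(\hat u)$, and $\hat u$ is a strict local minimizer by (B).

Conversely, let $u$ be a local minimizer with $\|u-u^*\|\le r$. Then $\sigma_m(\nabla c(u))\ge s-Mr>0$. By (B), $(u;\mu)$ solves (2) for some $\mu$, and Lemma 2 gives $u=\hat u$. $\square$

Theorem 2 of [1] has two readings. Its statement names the constraint hypothesis of the first theorem, under which $g_3$ is absent. That statement is contained in the case $s=\sigma_g$ above. Its proof instead uses the compatibility and rank assumptions, with $g_3$ allowed. All its conclusions are obtained above in that generality too, but $\theta_1$ and $\theta_2$ then depend on $s$, which [1] does not list. Section 4.1 shows that no proof can avoid this dependence.

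## 4. Examples with a Coupled Constraint

In both examples $x_1$ and $x_2$ are scalars and $g_3$ is the only constraint, so compatibility is vacuous.

### 4.1. The Constants for (RO) Must Depend on the Reduced Jacobian

For $0<\epsilon\le1/2$, take $T=0$ and

$$f=C+\tfrac12x_1^2+\tfrac12(x_2-\epsilon)^2,\qquad g_3=x_1^2+\epsilon x_1-\sqrt{1-\epsilon^2}\,(x_2-\epsilon).$$

Then $x^*=(0;\epsilon)$, $\lambda^*=0$, and $\sigma_g=\sigma_L=1$. For a large fixed $C$, the least admissible $\Gamma$ equals $C+\epsilon_b^2$, independently of $\epsilon$. The interpolation and H-T assumptions hold with $\epsilon_0=\epsilon$, and $J_{RO}=\epsilon$ has full rank.

However, $c(u)=u^2+\epsilon u+\epsilon\sqrt{1-\epsilon^2}$ has negative discriminant, so (RO) is infeasible. Hence no positive threshold for $\epsilon_0$ that depends only on $\Gamma,T,\sigma_g,\sigma_L$ can guarantee a solution.

### 4.2. The System (RE) Can Be Singular

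Take $T=1$, $f=\frac12x_1^2$, and $g_3=x_2-x_1^2$. At $x^*=0$, $\lambda^*=0$, all the named assumptions hold, with $\sigma_g=\sigma_L=s=1$ and $\epsilon_0=0$. The system (RE) reads

$$u-2u\lambda_3=0,\qquad u-u^2=0 .$$

Every pair $(0,\lambda_3)$ solves it, and its Jacobian at $(0,0)$ is singular. The case of coupled constraints, left untreated for (RE) in [1, Section 3.2], therefore requires a further hypothesis.

## 5. Conclusion

When the discarded constraints are kept in the Lagrangian, both regularity theorems of [1] follow from one restriction estimate and one contraction. The constants are explicit and involve $T$ only through $\|T\|$ and, for coupled constraints, through $s$. As in [1], the results are local and require a sufficiently small interpolation error. Whether a given materials model meets that requirement must be checked separately.
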